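# Restricting the Schur complement to a sparsity pattern: breakdown thresholds for restrictive preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

In restrictive preconditioners for symmetric positive definite block two-by-two matrices, the Schur complement is in practice restricted to the sparsity pattern of the (2,2) block $C$. We ask whether any way of doing so can be justified by the Cauchy–Buniakowskii–Schwarz constant $\gamma$ alone. We consider rules that reproduce all matrices with the pattern of $C$, and take the worst case over the other blocks. The best linear rule is free of breakdown exactly when $\gamma^2<2/(1+\Lambda(C))$, where $\Lambda(C)$ is a projection constant. For fixed $\gamma$ and fixed accuracy of the (1,1) solver, the best convex rule has worst-case condition number of order $\Lambda(C)$.

We prove that $\Lambda(C)\le 9$ for every tridiagonal $C$. If $C$ has a bounded stencil and is spectrally equivalent to the Dirichlet Laplacian on a $d$-dimensional box with about $N$ nodes per direction, then $\Lambda(C)$ has the exact order $(\ln N/\ln\ln N)^{1/2}$ for $d=2$ and $N^{1-2/d}$ for $d\ge3$. A multilevel form of lumping attains these orders, whereas dropping and row-sum lumping do not.

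*MSC:* 65F08; 65F10; 65F50

*Keywords:* Block two-by-two matrix; Restrictive preconditioner; Schur complement; Sparsity pattern; Projection constant

## 1. Introduction

Denote by $\mathbb S^\ell$ the space of real symmetric matrices of order $\ell$, and write $X\preceq Y$ if $Y-X$ is positive semidefinite. We consider a linear system $Ax=b$ with the symmetric positive definite (SPD) matrix

$$
A=\begin{bmatrix}B&E\\E^T&C\end{bmatrix},\qquad B\in\mathbb S^m,\quad C\in\mathbb S^\ell. \tag{1.1}
$$

The restrictively preconditioned conjugate gradient method of Bai and Li [4] requires exact solves with $B$. Bai and Wang [5] replaced $B$ by an SPD approximation $\widehat B$. Their block Jacobi restrictive preconditioner is

$$
M=\begin{bmatrix}I&O\\E^T\widehat B^{-1}&I\end{bmatrix}
\begin{bmatrix}\widehat B&O\\O&\widehat S\end{bmatrix}
\begin{bmatrix}I&\widehat B^{-1}E\\O&I\end{bmatrix}, \tag{1.2}
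$$

where $\widehat S$ approximates the Schur complement. As is customary for block factorizations [2], their analysis uses the strengthened Cauchy–Buniakowskii–Schwarz (CBS) inequality and a bound on the quality of $\widehat B$:

$$
E^TB^{-1}E\preceq\gamma^2C,\qquad (1-\nu)\widehat B\preceq B\preceq\widehat B. \tag{1.3}
$$

The matrix $\widehat S$ in the theorems of [5] is generally dense. In the experiments of [5] it is built instead from

$$
C-\mathcal R_C(E^T\widehat B^{-1}E), \tag{1.4}
$$

where $\mathcal R_C$ drops all entries outside the pattern of $C$. Does (1.3) justify this step? If it does not, is there a better way of restricting the Schur complement to the pattern of $C$, and how good can it be?

Many alternatives to dropping are in use. They include row-sum lumping [12], diagonal compensation with a test vector [3], compensation by absolute values [1] and probing [6]. Related stencil reductions occur in algebraic multigrid [8]. These works treat particular rules, often for M-matrices or for the Schur complement of a particular model problem. Dropping is safe for M-matrices [16]. Guillot and Rajaratnam [10] showed that it preserves positive definiteness of all SPD matrices only when the pattern is a disjoint union of cliques; see [11] for other entrywise operations. We know of no earlier lower bound that covers all linear rules, or of a rule shown to be optimal among them.

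In this paper we fix $C$, let $B$, $E$ and $\widehat B$ range over all matrices satisfying (1.3), and consider rules that change nothing when there is no fill. We show that a linear rule $\Pi$ always gives an SPD preconditioner if and only if $\gamma^2<2/(1+\|\Pi\|_C)$, where $\|\Pi\|_C$ is its norm relative to the energy of $C$. The least such norm, $\Lambda(C)$, also governs convex rules such as compensation by absolute values.

For every tridiagonal SPD matrix $C$ we prove $\Lambda(C)\le9$. For matrices with a bounded stencil that are spectrally equivalent to the Dirichlet Laplacian on a box with about $N$ nodes per direction (Assumption 3.1), we obtain the following exact orders of $\|\Pi\|_C$.

| Dimension | Dropping | Row-sum lumping | Best linear rule |
|---|---|---|---|
| $d=2$ | $N^2$ | $(N\ln N)^{1/2}$ | $(\ln N/\ln\ln N)^{1/2}$ |
| $d\ge3$ | $N^2$ | $N^{(d-1)/2}$ | $N^{1-2/d}$ |

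For these matrices, (1.4) can therefore be indefinite as soon as $\gamma$ exceeds a multiple of $1/N$. The best linear rule raises this threshold to order $(\ln\ln N/\ln N)^{1/4}$ in two dimensions and $N^{-1/6}$ in three. No linear rule makes it independent of the mesh. This is a counterpart, for matrix sparsification, of the Kharshiladze–Lozinski theorem on projections onto polynomials [7].

The paper is arranged as follows. Section 2 describes general restrictions and relates their performance to $\Lambda(C)$. Section 3 constructs and analyses particular restrictions. Section 4 proves the lower bounds, and Section 5 contains concluding remarks.

## 2. General description of restrictions

Fix an SPD matrix $C=(c_{ij})\in\mathbb S^\ell$, and let

$$
\mathcal P_C=\{Y\in\mathbb S^\ell:\ Y_{ij}=0\text{ whenever }c_{ij}=0\}.
$$

A *restriction* is a map $\Phi:\mathbb S^\ell\to\mathcal P_C$ such that $\Phi(Y)=Y$ for all $Y\in\mathcal P_C$. It is *convex* if $X\mapsto f^T\Phi(X)f$ is convex for every $f\in\mathbb R^\ell$. In particular, linear restrictions are convex.

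Dropping is a linear restriction. So is row-sum lumping,

$$
\mathcal M_CX=\mathcal R_CX+\operatorname{diag}\big((X-\mathcal R_CX)\mathbf 1\big),
$$

where $\mathbf 1$ is the vector of ones. Adding the absolute values of the dropped entries to the diagonal, which is the unscaled form of the rule in [1], gives a convex restriction.

**Method 2.1** (The restrictive preconditioner induced by $\Phi$).

1. Let $\widetilde S=C-E^T\widehat B^{-1}E$.
2. Set $\widehat S=\Phi(\widetilde S)$.
3. Define $M$ by (1.2).

The matrix $M$ is SPD exactly when $\widehat S$ is. Otherwise we say that the method *breaks down*, and set $\kappa(M^{-1}A)=\infty$. When $M$ is SPD, $\kappa(M^{-1}A)$ is the ratio of the extreme eigenvalues.

For vectors, symmetric matrices and linear restrictions, respectively, put

$$
\|f\|_C=(f^TCf)^{1/2},\qquad
\|X\|_C=\max_{f\ne0}\frac{|f^TXf|}{f^TCf},\qquad
\|\Pi\|_C=\max_{\|X\|_C\le1}\|\Pi X\|_C.
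$$

Then $|f^TXg|\le\|X\|_C\|f\|_C\|g\|_C$. Define

$$
\Lambda(C)=\min\{\|\Pi\|_C:\ \Pi\text{ is a linear restriction}\}\ge1.
$$

Given $\gamma\in(0,1)$ and $\nu\in[0,1)$, we call $(A,\widehat B)$ *admissible* if $A$ has the form (1.1), with the given $C$ and any $m$, and (1.3) holds.

**Theorem 2.1.** *Let $C$ be SPD, $\gamma\in(0,1)$ and $\nu\in[0,1)$.*

(i) *With a linear restriction $\Pi$, Method 2.1 avoids breakdown for all admissible pairs if and only if*

$$
\gamma<\Gamma(\Pi):=\left(\frac{2}{1+\|\Pi\|_C}\right)^{1/2}.
$$

(ii) *For every convex restriction,*

$$
\sup\kappa(M^{-1}A)\ge1+\frac{\gamma^2}{2}\big(\Lambda(C)-1\big),
$$

*even if the supremum is taken only over admissible pairs with $\widehat B=B$.*

(iii) *If $\Pi$ is a linear restriction, then $\Phi(X)=\Pi X+\|X-\Pi X\|_C\,C$ is a convex restriction. For every admissible pair it avoids breakdown and gives*

$$
\kappa(M^{-1}A)\le
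\left(1+\frac{\nu}{(1-\nu)(1-\gamma^2)}\right)
\left(1+\frac{\gamma^2(1+\|\Pi\|_C)}{1-\gamma^2}\right).
$$

**Proof.** By (1.3), $(1-\gamma^2)C\preceq\widetilde S\preceq C$. Equivalently,

$$
\widetilde S=S_0+\frac{\gamma^2}{2}X,\qquad
S_0=\Big(1-\frac{\gamma^2}{2}\Big)C,\qquad \|X\|_C\le1. \tag{2.1}
$$

Every such matrix occurs: take $\widehat B=B=I$ and $E=(C-\widetilde S)^{1/2}$.

For (i), we have $\widehat S=S_0+\frac{\gamma^2}{2}\Pi X$. The unit ball is compact and invariant under $X\mapsto-X$. Hence the least eigenvalue of $C^{-1}\widehat S$ over all admissible pairs is $1-\frac{\gamma^2}{2}(1+\|\Pi\|_C)$. This proves (i).

For (ii), call the supremum $\varkappa$ and assume that it is finite. When $\widehat B=B$, the eigenvalues of $M^{-1}A$ are $1$ and those of $\widehat S^{-1}\widetilde S$. Thus $\Phi(\widetilde S)\preceq\varkappa\widetilde S\preceq\varkappa C$ for all matrices (2.1). By convexity and polarization, the limit

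$$
\Psi(X)=\lim_{t\downarrow0}\frac{\Phi(S_0+tX)-S_0}{t}\in\mathcal P_C
$$

exists, and each function $X\mapsto f^T\Psi(X)f$ is sublinear. Also, $\Psi$ is the identity on $\mathcal P_C$. Difference quotients of convex functions increase with $t$, so the choice $t=\gamma^2/2$ on the unit ball yields

$$
\Psi(X)\preceq K\|X\|_C\,C,\qquad K=1+\frac{2(\varkappa-1)}{\gamma^2}.
$$

Apply the inequality $\Psi(X)-\Psi(X')\preceq\Psi(X-X')$ in both directions. It shows that $\Psi$ is $K$-Lipschitz in $\|\cdot\|_C$, and that $\Psi(X+Y)=\Psi(X)+Y$ for $Y\in\mathcal P_C$. By Rademacher's theorem, $\Psi$ is differentiable at some point. Its derivative there is a linear restriction of norm at most $K$. Hence $\Lambda(C)\le K$, which is (ii).

For (iii), $\Phi$ is the identity on $\mathcal P_C$, and it is convex because norms are convex. By (2.1), $\|\widetilde S-\Pi\widetilde S\|_C\le\frac{\gamma^2}{2}(1+\|\Pi\|_C)$. Therefore

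$$
\widetilde S\preceq\Phi(\widetilde S)
\preceq\widetilde S+\gamma^2(1+\|\Pi\|_C)C
\preceq\left(1+\frac{\gamma^2(1+\|\Pi\|_C)}{1-\gamma^2}\right)\widetilde S.
$$

The same outer bounds relate $M$ to the matrix $M_0$ obtained from (1.2) with $\widehat S=\widetilde S$. Now $M_0-A=\operatorname{Diag}(\widehat B-B,O)$, and the CBS inequality gives $(1-\gamma^2)\operatorname{Diag}(B,O)\preceq A$. It follows that

$$
A\preceq M_0\preceq\left(1+\frac{\nu}{(1-\nu)(1-\gamma^2)}\right)A.
$$

Combining the two estimates proves (iii). $\square$

The passage from a Lipschitz retraction to a linear projection in (ii) is an idea of Lindenstrauss [14].

**Remark 2.1.** Requiring $B$ and $E$ to be sparse does not raise the threshold in (i). Let $\gamma>\Gamma(\Pi)$. Choose $\gamma'<\gamma$ and $O\preceq F\preceq\gamma'^2C$ such that $\Pi(C-F)$ has a negative eigenvalue.

Compute $F^{1/2}z$ from $z$ by linear combinations of at most two earlier quantities, each used at most twice. The vector $y$ of all these quantities solves $Ty=Ez$, where $E=[I\ \ O]^T$ and $T$ is unit triangular with at most three nonzeros per row and column. Let $W$ be diagonal, with entries $1$ at the outputs and $\varepsilon>0$ elsewhere. Then $B=TW^{-1}T^T$ has at most nine nonzeros per row, and

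$$
z^TE^TB^{-1}Ez=y^TWy\to z^TFz\qquad(\varepsilon\to0).
$$

For small $\varepsilon$, the pair with $\widehat B=B$ is admissible and the method breaks down.

## 3. Several particular restrictions

We first treat tridiagonal matrices, and then matrices on grids of dimension at least two. Coordinate vectors are denoted by $e_i$.

### 3.1. A restriction for tridiagonal matrices

Let $C$ be SPD, tridiagonal and irreducible. A nonsingular diagonal congruence preserves $\mathcal P_C$ and transports restrictions without changing their norms. We may therefore make the entries $c_{i-1,i}$ negative. Then $u=C^{-1}e_1$ is positive, and a further congruence by $\operatorname{diag}(u)$ makes all row sums vanish except the first. After this scaling,

$$
\|f\|_C^2=\sum_{i=1}^{\ell}\frac{(\partial_if)^2}{h_i},\qquad
\partial_if=f_i-f_{i-1},\quad f_0=0,\quad h_i>0.
$$

Put $t_i=h_1+\dots+h_i$. We identify $f$ with its piecewise linear interpolant on these nodes, continued as a constant beyond $t_\ell$. Then $\|f\|_C^2=\int_0^\infty f'(t)^2\,dt$.

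Let $s_i=e_i+\dots+e_\ell$. For $k\in\mathbb Z$, let

$$
I_k=\{i:\ 2\le i\le\ell,\ 2^k\le t_{i-1}<2^{k+1}\}.
$$

If $I_k$ is nonempty, put $\tau_k=\min_{i\in I_k}t_{i-1}$ and $\psi_k(t)=\min\{t/\tau_k,1\}$.

**Method 3.1** (The tridiagonal restriction).

1. Compute $a_i=s_i^TXs_i$ for $1\le i\le\ell$.
2. Compute $b_i=s_i^TX\psi_k$ for $i\in I_k$.
3. Define $\Pi X$ by

$$
f^T(\Pi X)f=\sum_{i=1}^{\ell}a_i(\partial_if)^2+2\sum_{i=2}^{\ell}b_if_{i-1}\partial_if. \tag{3.1}
$$

**Theorem 3.1.** *Every SPD tridiagonal matrix satisfies $\Lambda(C)\le9$. It therefore has a linear restriction that avoids breakdown whenever $\gamma^2<1/5$.*

**Proof.** Taking the diagonal blocks of $X$ along a block diagonal decomposition of $C$ does not increase $\|X\|_C$. So it suffices to treat irreducible $C$, scaled as above.

For arbitrary coefficients $a_i,b_i$, the right-hand side of (3.1) is the quadratic form of a tridiagonal matrix $Y$. We have $\partial_js_i=\delta_{ij}$, and for $i\in I_k$ the function $\psi_k$ equals $1$ from $t_{i-1}$ onwards. Consequently $s_i^TYs_i=a_i$ and $s_i^TY\psi_k=b_i$. Thus the $2\ell-1$ coefficients parametrize all of $\mathcal P_C$, and $\Pi$ is a linear restriction.

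Let $\|X\|_C\le1$. The vectors $\sqrt{h_i}\,s_i$ are $C$-orthonormal. Hence $|a_i|\le1/h_i$, and Bessel's inequality gives

$$
\sum_{i\in I_k}h_ib_i^2\le\|\psi_k\|_C^2=\frac1{\tau_k}\le2^{-k}.
$$

With $F(t)=\int_0^t|f'|$, Hardy's inequality now yields

$$
\sum_{i=2}^\ell h_ib_i^2f_{i-1}^2
\le\sum_k2^{-k}F(2^{k+1})^2
\le4\int_0^\infty\frac{F(t)^2}{t^2}\,dt
\le16\|f\|_C^2.
$$

The first term of (3.1) is at most $\|f\|_C^2$ in modulus. By the Cauchy–Schwarz inequality, the second is at most $8\|f\|_C^2$. $\square$

The second term of (3.1) is a discrete way of writing a potential as a derivative. Maz'ya and Verbitsky [15] use such representations to characterize form-bounded potentials.

### 3.2. Dropping and row-sum lumping

Let $d\ge2$ and $\Omega=\prod_{a=1}^d\{1,\dots,N_a\}$. Vectors indexed by $\Omega$ are regarded as functions on $\mathbb Z^d$ that vanish outside $\Omega$. Products and squares of functions are pointwise.

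Let $\nabla f(x)$ be the vector of the $d$ forward differences at $x$, and let $\|\cdot\|_Q$ be the Euclidean norm over a set $Q\subset\mathbb Z^d$. Put $|f|_1=\|\nabla f\|_{\mathbb Z^d}$. The Dirichlet Laplacian $L$ on $\Omega$ is defined by $f^TLf=|f|_1^2$.

**Assumption 3.1.** For some $N\ge16$ and an integer $\alpha\ge1$,

$$
N\le N_a\le\alpha N,\qquad
\alpha^{-1}L\preceq C\preceq\alpha L,\qquad
c_{xy}=0\ \text{ if }|x-y|_\infty>\alpha.
$$

Up to a scalar factor, this covers the block $C$ of the model problem in [5] when the reaction coefficient is bounded and nonnegative. It also covers uniformly elliptic nine-point and 27-point matrices.

The constants in $\lesssim$ and $\asymp$ will depend only on $d$ and $\alpha$. In particular, $\|\cdot\|_C$ and $\|\cdot\|_L$ are interchangeable. We write $Q(y,r)=\{x\in\mathbb Z^d:|x-y|_\infty\le r\}$, and use Friedrichs' inequality $\|f\|_{\mathbb Z^d}\lesssim(R+1)|f|_1$ for $f$ supported in $Q(y,R)$.

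For $d=2$, define

$$
\varphi_d(N)=\Big(\frac{\ln N}{\ln\ln N}\Big)^{1/2},\qquad
\omega(r,R)=\frac1{\ln(R/r)},\qquad
\eta(r,R)=\ln\frac{2R}{r}.
$$

For $d\ge3$, define

$$
\varphi_d(N)=N^{1-2/d},\qquad
\omega(r,R)=r^{d-2},\qquad
\eta(r,R)=r^{2-d}.
$$

We need two standard estimates.

**Lemma 3.1.** *Let $1\le r\le R$ be integers.*

(i) *If $R\ge2r$, there is a function $\psi$ that equals $1$ on $Q(y,r)$, vanishes outside $Q(y,R)$, and satisfies $|\psi|_1^2\lesssim\omega(r,R)$. We call it the cutoff at $y$ with radii $r,R$.*

(ii) *If $Q(x,r)\subset Q=Q(y,R)$, then*

$$
r^{-d}\|f\|_{Q(x,r)}^2\lesssim\eta(r,R)\|\nabla f\|_Q^2+R^{-d}\|f\|_Q^2.
$$

**Proof.** For (i), put $j=|x-y|_\infty$. Truncate to $[0,1]$ the function $\ln(R/j)/\ln(R/r)$ if $d=2$, and the function $2-j/r$ if $d\ge3$. Only $O(j^{d-1})$ edges join the shells $j$ and $j+1$. Summing over $j\ge r$ gives the bound.

For (ii), recall the potential estimate [9, Lemma 7.16]. On a cube, a Lipschitz function $u$ differs from its mean at a point $z$ by at most a dimensional constant times $\int|z-z'|^{1-d}|\operatorname{grad}u(z')|\,dz'$. For the multilinear interpolant of $f$, this gives

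$$
|f(z)|\lesssim R^{-d/2}\|f\|_Q+\sum_{z'\in Q}(1+|z-z'|_\infty)^{1-d}|\nabla f(z')|.
$$

The part of the kernel within distance $r$ has $\ell^1$-norm $O(r)$. By Young's inequality, it contributes $O(r^{2-d}\|\nabla f\|_Q^2)$ to the left-hand side of (ii). The rest of the kernel has squared $\ell^2$-norm $O(\eta(r,R))$, and the Cauchy–Schwarz inequality bounds its contribution. $\square$

The off-diagonal entries of a restriction are easy to handle. Define

$$
\mathcal EX=-\sum_{\{x,y\}:\ x\ne y,\ c_{xy}\ne0}X_{xy}(e_x-e_y)(e_x-e_y)^T\in\mathcal P_C.
$$

This matrix has zero row sums, and $X-\mathcal EX$ is diagonal whenever $X\in\mathcal P_C$. Moreover, $|X_{xy}|\le2d\|X\|_L$. Joining coupled nodes by lattice paths of length at most $d\alpha$, we obtain

$$
\|\mathcal EX\|_L\lesssim\|X\|_L. \tag{3.2}
$$

**Theorem 3.2.** *Under Assumption 3.1,*

$$
\|\mathcal R_C\|_C\asymp N^2,\qquad
\|\mathcal M_C\|_C\asymp
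\begin{cases}(N\ln N)^{1/2},&d=2,\\ N^{(d-1)/2},&d\ge3.\end{cases}
$$

**Proof.** We may assume that $N$ is large. The matrix $\mathcal R_CX$ has boundedly many entries per row, each of size $O(\|X\|_L)$. Since $\lambda_{\min}(L)\asymp N^{-2}$, it follows that $\|\mathcal R_C\|_C\lesssim N^2$.

Conversely, let $t=(\alpha+1,0,\dots,0)$ and define $X$ by

$$
f^TXf=\sum_{x\in\mathbb Z^d}\big(f(x+t)-f(x)\big)^2.
$$

Then $\|X\|_L\le(\alpha+1)^2$, whereas $\mathcal R_CX=2I$. This proves the first assertion.

Next, $\mathcal M_CX=\mathcal EX+\operatorname{diag}(X\mathbf 1)$, and $f^T\operatorname{diag}(X\mathbf 1)f=(f^2)^TX\mathbf 1$. The maximum of this expression over $\|X\|_L\le1$ is $|f^2|_1|\mathbf 1|_1$. It is attained when $L^{-1/2}XL^{-1/2}$ is a suitable reflection or the identity. Here $|\mathbf 1|_1^2\asymp N^{d-1}$. Lemma 3.1(ii) and Friedrichs' inequality give

$$
|f^2|_1\le2\max|f|\;|f|_1\lesssim\eta(1,N)^{1/2}|f|_1^2.
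$$

This bound has the right order. Indeed, let $g$ be the cutoff at a central node $x$ with radii $1,\lfloor N/4\rfloor$, and put $f=g/|g|_1+e_x$. Then $|f|_1\lesssim1$, and one edge at $x$ gives $|f^2|_1\ge2/|g|_1\gtrsim\eta(1,N)^{1/2}$. Together with (3.2), this proves the second assertion. $\square$

### 3.3. Multilevel lumping

Row-sum lumping pairs all of $f^2$ with the single test vector $\mathbf 1$. We shall instead split $f^2$ linearly into local pieces and give each piece its own test vector.

A *splitting* on a set $U$ is a finite family of functions $\psi_\mu$ and linear maps $T_\mu$ such that

$$
\sum_\mu\psi_\mu\,T_\mu w=w\quad\text{for all }w\text{ supported in }U. \tag{3.3}
$$

Its *cost* is the least $K$ such that

$$
\sum_\mu|\psi_\mu|_1\,|T_\mu(f^2)|_1\le K|f|_1^2\quad\text{for all }f\text{ supported in }U.
$$

The pieces below resemble those in the theory of Schwarz methods [19], but they are measured differently and need different scales.

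**Lemma 3.2.** *For every integer $R\ge0$ there is a splitting on $Q(0,R)$ of cost $O(\varphi_d(\max\{R,16\}))$, with all $\psi_\mu$ and $T_\mu w$ supported in $Q(0,4dR)$.*

**Proof.** For $R<16$, take $\psi_x=e_x$ and $T_xw=w(x)e_x$, and use Friedrichs' inequality.

Let $R\ge16$. Choose integer scales $1=r_0\le r_1\le\dots\le r_d=R$ by

$$
r_1=\lceil R/\sqrt{\ln R}\rceil\quad(d=2),\qquad
r_k=\min\{\lceil R^{2/d}\rceil^k,R\}\quad(d\ge3).
$$

Let $J_rw(x)$ be the mean of $w$ over $Q(x,r-1)$, so that $J_1$ is the identity. Set $w_0=w$ and $w_k=J_{r_k}w_{k-1}$. All $w_k$ are supported in $Q(0,(d+1)R)$.

For each $k$, the functions

$$
\chi_{k,y}(x)=\prod_{a=1}^d\big(1-|x_a-y_a|/r_k\big)_+,\qquad y\in r_k\mathbb Z^d,
$$

sum to one. For $1\le k\le d$ and $y\in r_k\mathbb Z^d\cap Q(0,(d+2)R)$, put

$$
T_{k,y}w=\chi_{k,y}(w_{k-1}-w_k),
$$

and let $\psi_{k,y}$ be the cutoff at $y$ with radii $r_k,2R$. Finally, put $T_*w=w_d$, and let $\psi_*$ be the cutoff at $0$ with radii $(d+1)R,2(d+1)R$. The pieces sum to $w$, and each cutoff equals $1$ on the support of its piece. This proves (3.3). The support condition follows from the chosen radii.

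Now let $w=f^2$. A forward difference of $f^2$ is the corresponding difference of $f$ times the sum of two adjacent values of $f$. The Cauchy–Schwarz inequality therefore gives

$$
|\nabla J_rw(x)|^2\lesssim r^{-d}\|f\|_{Q(x,r)}^2\;J_r(|\nabla f|^2)(x). \tag{3.4}
$$

For any function $u$, summing differences along lattice paths gives

$$
\|u-J_ru\|_{Q(y,r)}\lesssim r\|\nabla u\|_{Q(y,2r)}.
$$

Use this with $u=w_{k-1}$ and $r=r_k$. Since $|\nabla\chi_{k,y}|\lesssim1/r_k$, and since averaging commutes with differences,

$$
|T_{k,y}w|_1\lesssim\|\nabla w_{k-1}\|_{Q(y,2r_k)}
\le\|\nabla J_{r_{k-1}}w\|_{Q(y,(d+2)r_k)}.
$$

The last inequality holds because $w_{k-1}$ is an average of translates of $J_{r_{k-1}}w$ through distances at most $dr_k$. Put $Q_y=Q(y,(d+3)r_k)$. By (3.4) and Lemma 3.1(ii),

$$
|T_{k,y}w|_1\lesssim
\Big(\eta(r_{k-1},r_k)\|\nabla f\|_{Q_y}^2+r_k^{-d}\|f\|_{Q_y}^2\Big)^{1/2}\|\nabla f\|_{Q_y}.
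$$

For fixed $k$, the cubes $Q_y$ have bounded overlap. The Cauchy–Schwarz and Friedrichs inequalities, together with Lemma 3.1(i), yield

$$
\sum_y|\psi_{k,y}|_1|T_{k,y}w|_1\lesssim K_k|f|_1^2,\qquad
K_k^2=\omega(r_k,2R)\Big(\eta(r_{k-1},r_k)+\frac{R^2}{r_k^d}\Big).
$$

For $d\ge3$,

$$
K_k^2=(r_k/r_{k-1})^{d-2}+(R/r_k)^2\lesssim R^{2-4/d}.
$$

For $d=2$,

$$
K_1^2=\frac{\ln(2r_1)+(R/r_1)^2}{\ln(2R/r_1)}\lesssim\frac{\ln R}{\ln\ln R},\qquad
K_2^2\lesssim\ln\ln R.
$$

In all cases, $K_k\lesssim\varphi_d(R)$.

It remains to bound the last piece. By (3.4) with $r=R$,

$$
|T_*w|_1\le|J_Rw|_1\lesssim R^{-d/2}\|f\|_{\mathbb Z^d}|f|_1\lesssim R^{1-d/2}|f|_1^2.
$$

As $|\psi_*|_1\lesssim R^{d/2-1}$, this piece has bounded cost. $\square$

To pass to $\Omega$, let $D=\prod_a(0,N_a+1)$, and let $\rho$ be the distance to $\partial D$. We use Whitney's partition of unity [18, Chapter VI], subdividing its cubes a fixed number of times and normalizing the squares. This provides smooth functions $\theta_j$ with the following properties:

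- $\sum_j\theta_j^2=1$ on $D$, and the supports have bounded overlap;
- $|\operatorname{grad}\theta_j|\lesssim1/\rho$;
- the diameter $\delta_j$ of the support, in the maximum norm, satisfies $\delta_j\le\rho/(10d)$ throughout that support.

Keep those $\theta_j$ that are nonzero at some node $y_j\in\Omega$, and put $R_j=\lfloor\delta_j\rfloor$. On the lattice, $\theta_j$ is supported in $Q(y_j,R_j)$, and $Q(y_j,4dR_j)\subset\Omega$. Let $(\psi_{j,\mu},T_{j,\mu})$ be the splitting of Lemma 3.2, translated to $Q(y_j,R_j)$.

**Method 3.2** (Multilevel lumping).

1. Compute $X'=X-\mathcal EX$.
2. Determine the vector $v$ from
$$
v^Tw=\sum_{j,\mu}\psi_{j,\mu}^TX'\,T_{j,\mu}(\theta_j^2w)\qquad\text{for all }w.
$$
3. Set $\Pi X=\mathcal EX+\operatorname{diag}(v)$.

**Theorem 3.3.** *Under Assumption 3.1, Method 3.2 defines a linear restriction with $\|\Pi\|_C\lesssim\varphi_d(N)$.*

**Proof.** If $X\in\mathcal P_C$, then $X'=\operatorname{diag}(a)$ for some $a$. By (3.3),

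$$
v^Tw=\sum_ja^T(\theta_j^2w)=a^Tw,
$$

so $\Pi X=X$.

For general $X$, Lemma 3.2 and (3.2) give

$$
|f^T\operatorname{diag}(v)f|=|v^T(f^2)|
\lesssim\varphi_d(N)\|X\|_L\sum_j|\theta_jf|_1^2.
$$

Expanding the squares, with the sum on the right taken over the lattice edges inside $\Omega$, we find

$$
\sum_j|\theta_jf|_1^2
=|f|_1^2+\sum_{\{x,y\}}f(x)f(y)\sum_j\big(\theta_j(x)-\theta_j(y)\big)^2.
$$

The last term is $O\big(\sum_{x\in\Omega}f(x)^2/\rho(x)^2\big)$. Apply the discrete Hardy inequality

$$
\sum_{i\ge1}u_i^2/i^2\le4\sum_{i\ge1}(u_i-u_{i-1})^2,\qquad u_0=0,
$$

along each grid line from both ends. It shows that this term is $O(|f|_1^2)$. Another use of (3.2) completes the proof. $\square$

## 4. Lower bounds for all restrictions

A restriction has to recover a diagonal matrix from the sum of two parts. The next lemma shows that its norm is large if the first parts are individually small and the second parts remain small when many of them are added with signs. The mechanism is akin to that in Rosenthal's work [17] on spaces normed by the maximum of an $\ell^p$-norm and a weighted $\ell^2$-norm.

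**Lemma 4.1.** *Let $C$ be SPD, and let $i_1,\dots,i_q,j_1,\dots,j_q$ be distinct indices. Write*

$$
z_k=e_{i_k}-e_{j_k},\qquad e_{i_k}+e_{j_k}=u_k+v_k.
$$

*Suppose that, for all vectors $f$ and $a$,*

$$
\sum_k(z_k^Tf)^2\le\beta^2\|f\|_C^2,\qquad
\Big\|\sum_ka_ke_{i_k}\Big\|_C^2\le\beta^2\sum_ka_k^2,
$$

$$
\max_k|u_k^Tf|\le\sigma\|f\|_C,\qquad
\sum_k(v_k^Tf)^2\le\tau^2\|f\|_C^2.
$$

*Let $g_k$ equal $1$ at every index $j$ with $c_{i_kj}\ne0$, and let $g$ have this property for all $k$. Then*

$$
1\le\beta^2\Lambda(C)\left(\sigma\max_k\|g_k\|_C+\frac{\tau\|g\|_C}{\sqrt q}\right). \tag{4.1}
$$

**Proof.** Let $\Pi$ be a linear restriction, and put

$$
U_k=\tfrac12(u_kz_k^T+z_ku_k^T),\qquad
V_k=\tfrac12(v_kz_k^T+z_kv_k^T).
$$

Their sum is the diagonal matrix $e_{i_k}e_{i_k}^T-e_{j_k}e_{j_k}^T$, which $\Pi$ reproduces. For $Y\in\mathcal P_C$, both $e_{i_k}^TYg_k$ and $e_{i_k}^TYg$ equal the sum of row $i_k$ of $Y$. Hence

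$$
1=e_{i_k}^T(\Pi U_k)g_k+e_{i_k}^T(\Pi V_k)g. \tag{4.2}
$$

Since $\|U_k\|_C\le\beta\sigma$, the first term is at most $\beta^2\sigma\|\Pi\|_C\|g_k\|_C$.

For any signs $\epsilon_k$, the Cauchy–Schwarz inequality gives $\|\sum_k\epsilon_kV_k\|_C\le\beta\tau$. Averaging over independent uniform signs, we obtain

$$
\sum_ke_{i_k}^T(\Pi V_k)g
=\mathbb E\Big[\Big(\sum_k\epsilon_ke_{i_k}\Big)^T\Pi\Big(\sum_k\epsilon_kV_k\Big)g\Big]
\le\beta^2\tau\sqrt q\,\|\Pi\|_C\|g\|_C.
$$

Average (4.2) over $k$ and minimize over $\Pi$. $\square$

**Theorem 4.1.** *Under Assumption 3.1,*

$$
\Lambda(C)\asymp
\begin{cases}(\ln N/\ln\ln N)^{1/2},&d=2,\\ N^{1-2/d},&d\ge3,\end{cases}
$$

*with constants depending only on $d$ and $\alpha$.*

**Proof.** The upper bound is Theorem 3.3. Since $\Lambda(C)\ge1$, we may assume for the lower bound that $R=\lfloor N/10\rfloor\ge2\alpha$.

Choose $x_0$ with $Q(x_0,4R)\subset\Omega$. Take $q\asymp N^d$ lattice edges $\{i_k,j_k\}$ in $Q(x_0,R)$ with no common endpoints. The first two hypotheses of Lemma 4.1 hold with $\beta\lesssim1$.

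Let $g_k$ be the cutoff at $i_k$ with radii $\alpha,R$, and let $g$ be the cutoff at $x_0$ with radii $2R,4R$. Then

$$
\frac{\|g\|_C}{\sqrt q}\lesssim\frac1N,\qquad
\|g_k\|_C^2\lesssim\begin{cases}1/\ln N,&d=2,\\1,&d\ge3.\end{cases}
$$

The orthonormal eigenvectors of $L$ are products of sines, indexed by $\xi\in\Omega$. Their entries are $O(N^{-d/2})$, and their eigenvalues are

$$
\sum_{a=1}^d4\sin^2\frac{\pi\xi_a}{2(N_a+1)}\asymp\frac{|\xi|_\infty^2}{N^2}.
$$

For $1\le s\le N$, let $P$ be the orthogonal projector onto the eigenvectors with $|\xi|_\infty\le s$. Set

$$
u_k=P(e_{i_k}+e_{j_k}),\qquad v_k=(I-P)(e_{i_k}+e_{j_k}).
$$

As the edges are disjoint,

$$
\sum_k(v_k^Tf)^2\le2\|(I-P)f\|_\Omega^2\lesssim(N/s)^2|f|_1^2.
$$

Thus we may take $\tau\lesssim N/s$. Applying the Cauchy–Schwarz inequality to the eigenvector expansion of $Pf$, we may also take

$$
\sigma^2\lesssim N^{2-d}\sum_{\xi\in\Omega,\ |\xi|_\infty\le s}|\xi|_\infty^{-2}
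\lesssim\begin{cases}\ln(2s),&d=2,\\(s/N)^{d-2},&d\ge3.\end{cases}
$$

Substitution in (4.1) gives

$$
\frac1{\Lambda(C)}\lesssim\frac1s+
\begin{cases}(\ln(2s)/\ln N)^{1/2},&d=2,\\(s/N)^{(d-2)/2},&d\ge3.\end{cases}
$$

Choose $s=\ln N$ for $d=2$, and $s=N^{1-2/d}$ for $d\ge3$. $\square$

Theorems 2.1, 3.3 and 4.1 together answer the questions of Section 1.

**Corollary 4.1.** *Let Assumption 3.1 hold.*

(i) *The largest breakdown threshold $\Gamma(\Pi)$ of a linear restriction has order $\varphi_d(N)^{-1/2}$. Method 3.2 attains this order.*

(ii) *Fix $\gamma\in(0,1)$ and $\nu\in[0,1)$. The infimum over convex restrictions of the supremum of $\kappa(M^{-1}A)$ over admissible pairs has order $\varphi_d(N)$, with constants depending on $d,\alpha,\gamma,\nu$. Method 3.2, corrected as in Theorem 2.1(iii), attains this order.*

Theorem 3.1 allows arbitrary coefficients. By contrast, the slow growth in two dimensions depends on uniform ellipticity.

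**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for every $N\ge5$, some SPD five-point M-matrix on the $N\times N$ grid satisfies $\Lambda(C)\ge c\sqrt N$.*

**Proof.** Put $\ell=N^2$, $p=\lfloor(N-1)/4\rfloor$ and $q=p^2$. Let $i_1,\dots,i_q$ be the nodes of $\{3,7,\dots,4p-1\}^2$. Call the squares $Q(i_k,1)$ islands, and their complement in the grid the background. The background is connected and contains the set $Z$ of outermost nodes.

Let $\varepsilon=\ell^{-2}$ and $\zeta=\varepsilon\sqrt q$. Give an edge the weight $w_{xy}=\varepsilon$ if it joins an island to the background, and the weight $1$ otherwise. Define $C$ by

$$
f^TCf=\sum_{\{x,y\}}w_{xy}\big(f(x)-f(y)\big)^2+\frac{\zeta}{|Z|}\sum_{x\in Z}f(x)^2.
$$

Let $j_k$ be a neighbour of $i_k$, and fix $x_0\in Z$. Put $u_k=2e_{x_0}$ and $v_k=e_{i_k}+e_{j_k}-2e_{x_0}$. The first two hypotheses of Lemma 4.1 hold with $\beta=2$.

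Suppose that $\|f\|_C=1$. Any two background values of $f$ differ by at most $\sqrt\ell\le\zeta^{-1/2}$, and $|f|\le\zeta^{-1/2}$ at some node of $Z$. We may therefore take $\sigma=4\zeta^{-1/2}$.

Each of $i_k,j_k$ is joined to the background by at most two edges of weight at least $\varepsilon$, and different islands use different edges. Hence

$$
\sum_k(v_k^Tf)^2\lesssim\varepsilon^{-1}+q\ell\le2\varepsilon^{-1},
$$

so $\tau\lesssim\varepsilon^{-1/2}$.

Finally, let $g_k$ be the indicator of the $k$th island, and let $g=\mathbf 1$. Then $\|g_k\|_C^2=12\varepsilon$ and $\|g\|_C^2=\zeta$. By (4.1),

$$
\frac1{\Lambda(C)}\lesssim\sqrt{\frac\varepsilon\zeta}+\sqrt{\frac{\zeta}{\varepsilon q}}=2q^{-1/4}\lesssim N^{-1/2}.\qquad\square
$$

## 5. Conclusion and remarks

For tridiagonal blocks $C$, a convex restriction of the Schur complement can give a condition number bound that depends only on $\gamma$ and $\nu$. For uniformly elliptic stencil matrices in two or more dimensions, no convex restriction can do so. We have determined the order of the unavoidable loss and constructed a restriction that attains it.

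These are worst-case results over all admissible $B$ and $E$. They do not conflict with the experiments in [5], which concern particular M-matrices. Both reproduction of $\mathcal P_C$ and convexity matter. The choice $\widehat S=C$ has a bound in terms of $\gamma$ and $\nu$, but it is not a restriction. Choosing a closest element of $\mathcal P_C$ is a restriction, but it need not be convex.

Our notion of optimality concerns stability only. Method 3.2 uses many test vectors, and we have neither optimized its arithmetic cost nor tested it numerically.

The worst case over arbitrary five-point coefficients remains open. Theorem 4.2 gives the lower bound $cN^{1/2}$. The Kadec–Snobar theorem [13] states that every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$, and gives the upper bound $\sqrt3\,N$.

## References

[1] M.A. Ajiz, A. Jennings, A robust incomplete Choleski-conjugate gradient algorithm, Internat. J. Numer. Methods Engrg. 20 (1984) 949–966.

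[2] O. Axelsson, Iterative Solution Methods, Cambridge University Press, Cambridge, 1994.

[3] O. Axelsson, L. Kolotilina, Diagonally compensated reduction and related preconditioning methods, Numer. Linear Algebra Appl. 1 (1994) 155–177.

[4] Z.-Z. Bai, G.-Q. Li, Restrictively preconditioned conjugate gradient methods for systems of linear equations, IMA J. Numer. Anal. 23 (2003) 561–580.

[5] Z.-Z. Bai, Z.-Q. Wang, Restrictive preconditioners for conjugate gradient methods for symmetric positive definite linear systems, J. Comput. Appl. Math. 187 (2006) 202–226.

[6] T.F. Chan, T.P. Mathew, The interface probing technique in domain decomposition, SIAM J. Matrix Anal. Appl. 13 (1992) 212–238.

[7] E.W. Cheney, Introduction to Approximation Theory, McGraw-Hill, New York, 1966.

[8] R.D. Falgout, J.B. Schroder, Non-Galerkin coarse grids for algebraic multigrid, SIAM J. Sci. Comput. 36 (2014) C309–C334.

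[9] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, second ed., Springer, Berlin, 1983.

[10] D. Guillot, B. Rajaratnam, Retaining positive definiteness in thresholded matrices, Linear Algebra Appl. 436 (2012) 4143–4160; arXiv:1108.3325.

[11] D. Guillot, B. Rajaratnam, Functions preserving positive definiteness for sparse matrices, Trans. Amer. Math. Soc. 367 (2015) 627–649; arXiv:1210.3894.

[12] I. Gustafsson, A class of first order factorization methods, BIT 18 (1978) 142–156.

[13] M.I. Kadec, M.G. Snobar, Some functionals over a compact Minkowski space, Math. Notes 10 (1971) 694–696.

[14] J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964) 263–287.

[15] V.G. Maz'ya, I.E. Verbitsky, The Schrödinger operator on the energy space: boundedness and compactness criteria, Acta Math. 188 (2002) 263–302.

[16] J.A. Meijerink, H.A. van der Vorst, An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix, Math. Comput. 31 (1977) 148–162.

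[17] H.P. Rosenthal, On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables, Israel J. Math. 8 (1970) 273–303.

[18] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

[19] A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, Berlin, 2005.
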